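# When Is Distributed Design Lossless? A Converse to Hierarchical Model Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed design, each designer picks a subcontroller from a prescribed set, and every combination must be stable. Hierarchical model decomposition provides such sets when the network splits into local parts and a small global part. This paper proves a converse for stable discrete-time networks that are reciprocal and have uniformly exponentially decaying interactions. We ask for linear subcontroller sets that reproduce all decentralized controllers whose local and overall closed-loop gains are below a given level. At every level, this is possible with a global signal dimension and a worst-case gain independent of network size if and only if the interactions are uniformly approximable on global subspaces of bounded dimension. Necessity persists for time-varying subcontrollers and under a bounded total $\mathcal H_2$ error. We also show that the gain requirement is essential. For every stable network, periodic subcontrollers without communication make the error $\varepsilon$ arbitrarily small. If the interaction graph has a cycle, however, approximating two suitable controllers by linear subcontrollers without communication requires gain $\exp(\Theta(1/\varepsilon))$.

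**Index Terms.** Distributed design, glocal control, fundamental limitations, network systems.

## I. Introduction

The subcontrollers of a large network are often chosen by different operators, who revise them without consulting each other. Sasahara, Ishizaki, Imura, Sandberg, and Johansson [1] formulated this situation as the design of *sets* $\mathcal K_0,\dots,\mathcal K_N$ such that every tuple in their product is stabilizing. The index $0$ refers to a global subcontroller that coordinates the local ones, as in glocal control [2]. Since singletons already solve this problem, the real goal is to make the sets large.

The construction in [1] rests on hierarchical model decomposition. It requires each cluster to excite only synchronized motion in the other clusters, which is a strong symmetry. Its robust extension drops the symmetry but leaves the global designer with error dynamics of full order. Other information structures are posed there as an open problem.

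One would therefore like to know whether a small global part is a requirement of this particular method or of distributed design itself. To answer this, we measure the size of the sets by what they give up. A design is *lossless* on a class of centrally designed controllers if it can reproduce each of them.

All results concern stable discrete-time networks and linear subcontrollers. The contributions are as follows. First, if the interaction is close to one that acts on a $k$-dimensional subspace, we construct a design with $2k$ global signals and bounded gain that is lossless on decentralized controllers of bounded gain (Theorem 1). Second, as the main result, we prove that this structure is necessary for reciprocal networks with exponentially decaying interactions (Theorem 2). The constants do not depend on the topology, the number of clusters, or their sizes. Third, for arbitrary stable networks we derive an inequality linking communication, loss, and gain (Theorem 3). Fourth, we settle the case without communication. Time-invariant designs can approximate all stabilizing decentralized controllers exactly when the interaction graph is acyclic. Periodic designs always can, at an exponential price on cyclic networks (Theorems 4 and 5).

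### Related Work

Independent design has been based on interaction measures [3], integral quadratic constraints [4], and, recently, dissipativity and gain certificates [5], [6]. These methods certify sets of a prescribed form. Our lower bounds allow arbitrary sets.

The closest converse result is [7]. It characterizes the retrofit controllers that tolerate every admissible environment of a subsystem. Here the network is fixed and known, and coordination is allowed. The limitations in [8] arise from restricted model information, whereas ours hold even when everyone knows the model. Low-rank coordination appears in [9], and rank as a count of messages in [10], in both cases for a single centrally designed controller.

Our proofs adapt several known ideas. Mixing admissible tuples is the rectangle argument of communication complexity [11]. The determinant estimate belongs with Bode-type and minimum-energy bounds [12]–[14]. The grouping lemma is a relative of restricted invertibility and paving [15]–[17], and its proof uses the barrier method of [18] in a randomized form, as in [19]. Periodic control has been used for simultaneous stabilization [20], and generalized holds have been used to make systems hierarchical [21].

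### Organization and Notation

Sec. II formulates the problem, and Sec. III states the characterization. Sec. IV gives the two tools behind necessity. Sec. V treats designs without communication, Sec. VI gives examples, and Sec. VII concludes. The proofs are in the Appendix.

We write $\mathrm D(M_i)$ for a block diagonal matrix and $\mathcal{RH}_\infty$ for the stable proper real rational matrices. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The impulse response of a linear time-invariant (LTI) system $M$ is $M[l]$. For a causal linear system $M$, the $\ell_2$ gain is $\|M\|_\infty$, and

$$\|M\|_2^2:=\limsup_{\tau\to\infty}\tau^{-1}\|M_\tau\|_F^2,$$

where $M_\tau$ is its block lower triangular matrix on the times $0,\dots,\tau-1$. For LTI systems this is the $\mathcal H_2$ norm.

## II. Problem Formulation

### A. Motivating Example

Consider $N$ scalar stations, with $N$ a multiple of four, coupled by

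$$y(t)=Wu(t-1)+d(t).\tag{1}$$

In the *mean-field network*, $W=(\mathbf 1\mathbf 1^{\mathsf T}-I)/N$. Any quarter of the stations can safely apply $u_i=2y_i$ while the others apply zero. If all four quarters apply it, one unstable pole appears.

In the *ring network*, $W$ is half the adjacency matrix of a cycle. The even stations can safely apply $u_i=2y_i$, and so can the odd ones. If both groups do, the number of unstable poles is proportional to $N$.

In both networks, a mixture of good controllers is unstable. Sets that reproduce the good controllers must contain a mechanism that repairs the mixture. We will show that two global signals suffice for the mean-field network, while the ring needs order $N$ signals at bounded gain.

### B. System Description

Consider

$$x(t+1)=Ax(t)+\sum_{i=1}^NB_iu_i(t),\qquad y_i(t)=C_ix(t)+d_i(t),\tag{2}$$

where $A\in\mathbb R^{n\times n}$ is Schur stable. Station $i$ may be a cluster of any size. Padding with zeros, we let $u_i$ and $y_i$ have equal dimensions. The signal $d$ collects the exogenous effects on the measurements.

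Let $G=(G_{ij})$ be the transfer matrix from $u$ to $y$. The *interaction* is

$$H:=G-\mathrm D(G_{ii}).$$

We scale the inputs so that $\|H\|_\infty\le1$. The signals $\hat y_i:=y_i-G_{ii}u_i$ satisfy

$$\hat y=Hu+d.$$

Since $G_{ii}$ is stable and strictly proper, station $i$ can compute either of $y_i,\hat y_i$ from the other. We may therefore describe subcontrollers in terms of $\hat y_i$.

Subcontrollers are causal finite-dimensional linear systems, possibly time-varying. Each local subcontroller sends a report of any dimension to the global one, which broadcasts $b(t)\in\mathbb R^r$. The local input thus has the form

$$u_i=\tilde K_i\hat y_i+L_ib.\tag{3}$$

We call $r$ the number of *channels*. All loops are assumed well posed, so every signal is a causal linear function of $d$ at zero initial state. The map from $d$ to $u$ is the *closed-loop map*.

*Remark.* The lower bounds use nothing about the origin of $b$ beyond this linear causal dependence. They therefore cover any communication topology if $r$ counts all scalar messages delivered to local stations per step. Extra sensors, such as the interaction measurements in [1], [7], are covered when they are counted in $r$.

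### C. Problem Formulation

**Definition 1 (Distributed Design).** A *design* is a collection of subcontroller sets $\{\mathcal K_i\}_{i=0}^N$ such that every tuple in $\mathcal K_0\times\dots\times\mathcal K_N$ gives an exponentially stable closed loop. It has *gain at most* $\Gamma\in[1,\infty)$ if all its closed-loop maps satisfy $\|\tilde Q\|_\infty\le\Gamma$.

Our benchmark is centralized design of decentralized controllers $u=K\hat y$. For $\gamma\ge1$, let $\mathcal D_\gamma$ be the set of maps

$$Q=K(I-HK)^{-1},\qquad K=\mathrm D(K_i),$$

such that $K,Q\in\mathcal{RH}_\infty$ and $\|K\|_\infty,\|Q\|_\infty\le\gamma$. Here $K_i$ is the closed-loop map when station $i$ operates alone. Thus $\mathcal D_\gamma$ describes the controllers whose loops behave well both one at a time and together.

**Definition 2 (Loss).** A design has *loss at most* $\varepsilon$ on a set $\mathcal D$ if, for each $Q\in\mathcal D$, one of its tuples satisfies $\|\tilde Q-Q\|_2^2\le\varepsilon$. It is *lossless* on $\mathcal D$ if one can always take $\tilde Q=Q$.

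The loss is a total over all stations. Any performance map has the form $T_1+T_2QT_3$ with stable $T_j$, so loss $\varepsilon$ changes its $\mathcal H_2$ norm by at most $\|T_2\|_\infty\|T_3\|_\infty\sqrt\varepsilon$.

**Problem 1.** Determine which networks admit a design with few channels, bounded gain, and small loss on $\mathcal D_\gamma$.

## III. Characterization via Approximate Decomposition

### A. Definition of the Global Dimension

**Definition 3 (Global Dimension).** For $\eta\ge0$, let $k(\eta)$ be the least number of columns of a real matrix $P$ with $P^{\mathsf T}P=I$ such that

$$G=\mathrm D(G_{ii})+PH_{\rm g}P^{\mathsf T}+\Delta,\qquad H_{\rm g}:=P^{\mathsf T}HP,\qquad\|\Delta\|_\infty\le\eta.\tag{4}$$

The three terms are the local models, a global model, and an error.

Suppose that the decomposition of [1] exists. Then the columns of each off-diagonal block $G_{ij}$ are multiples of the all-ones vector of cluster $i$. If also $G=G^{\mathsf T}$, then (4) holds with $\Delta=0$ and normalized cluster indicators as the columns of $P$. Definition 3 relaxes this by allowing an error and an arbitrary subspace.

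### B. Sufficiency

Let $P_i$ be the $i$th block row of $P$. Consider the subcontrollers

$$\begin{aligned}
&\text{local:}&&\bar u_i=K_i(\hat y_i-P_ib_1),&&u_i=\bar u_i+K_iP_ib_2,\\
&\text{global:}&&b_1=H_{\rm g}\sum_iP_i^{\mathsf T}u_i,&&b_2=H_{\rm g}Q_0\sum_iP_i^{\mathsf T}\bar u_i.
\end{aligned}\tag{5}$$

The signal $b_1$ removes the actual global interaction and creates an approximate cascade, in the spirit of [1]. The signal $b_2$ restores a prediction of that interaction. When the designers' choices agree, the two signals cancel.

**Theorem 1 (Sufficiency).** Let $\gamma\ge1$, and let (4) hold with $\eta=1/(8\gamma^3)$ and $k$ columns. Let local designer $i$ choose any $K_i\in\mathcal{RH}_\infty$ with $\|K_i\|_\infty\le\gamma$. Let the global designer choose any $Q_0\in\mathcal{RH}_\infty^{k\times k}$ with $\|Q_0\|_\infty\le3\gamma$. Then (5) is an LTI design with $2k$ channels and gain at most $8\gamma^3$, and it is lossless on $\mathcal D_\gamma$.

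The global subcontroller receives only two sums of dimension $k$. A local designer needs only $G_{ii}$ and $P_i$ to implement an admissible subcontroller.

### C. Necessity

**Assumption 1.** There is $\beta\in(0,1)$ such that $H[l]=H[l]^{\mathsf T}$ and $\|H[l]\|\le\beta^{l-1}$ for all $l\ge1$.

The symmetry condition is reciprocity. It holds for sampled mechanical, electrical, and thermal networks with symmetric coupling and collocated actuators and sensors.

**Theorem 2 (Necessity).** Under Assumption 1, there are constants $c,\omega>0$, depending only on $\beta$, with the following property. Let $\gamma\ge4$. If a design with $r$ channels and gain at most $\Gamma$ has loss at most $\varepsilon$ on $\mathcal D_\gamma$, then

$$k(c\gamma^{-\omega})\le c\,\gamma^{10}\,\Gamma^2\,(r+\varepsilon).\tag{6}$$

If it is lossless on $\mathcal D_\gamma$, then

$$k(c\gamma^{-\omega})\le c\,\gamma^{6}\,r\log(2\gamma\Gamma).\tag{7}$$

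No cascade, observer, or stability certificate is assumed. The existence of the sets alone forces the decomposition (4). The bounds also apply to any benchmark containing $\mathcal D_\gamma$.

Let $r^*$ be the least number of channels of a design that is lossless on $\mathcal D_\gamma$ with gain at most $8\gamma^3$. Under the hypotheses of Theorem 2,

$$\frac{k(c\gamma^{-\omega})}{4c\,\gamma^6\log(2\gamma)}\le r^*\le2\,k\!\left(\frac1{8\gamma^3}\right).$$

Since $c\gamma^{-\omega}\to0$ as $\gamma\to\infty$, Theorems 1 and 2 also give the following answer to Problem 1.

**Corollary 1 (Characterization).** For a family of networks satisfying Assumption 1 with a common $\beta$, the following are equivalent.

1. For each $\eta>0$, the dimension $k(\eta)$ is bounded over the family.
2. For each $\gamma\ge1$, there are $r,\Gamma$ such that every member has an LTI design with at most $r$ channels and gain at most $\Gamma$ that is lossless on $\mathcal D_\gamma$.
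3. For each $\gamma\ge1$, there are finite $r,\Gamma,\varepsilon$ such that every member has a possibly time-varying design with at most $r$ channels, gain at most $\Gamma$, and loss at most $\varepsilon$ on $\mathcal D_\gamma$.

## IV. Entropy Bound and Grouping

### A. Entropy of a Mixture

Partition the stations into $p$ groups, and let $\Lambda_a$ be the coordinate projection onto group $a$. Let $K^1,\dots,K^p\in\mathcal{RH}_\infty$ be block diagonal, with stable closed-loop maps $Q^1,\dots,Q^p$. Their *mixture* is

$$K^\times:=\sum_a\Lambda_aK^a.$$

Its *entropy* $h$ is the sum of $\log|z|$ over the zeros of $\det(I-HK^\times)$ in $|z|>1$, counted with multiplicity.

**Theorem 3 (Entropy Bound).** Suppose that $\|K^a\|_\infty\le\kappa$ for all $a$, where $\kappa\ge1$. If a design with $r$ channels and gain at most $\Gamma$ has loss at most $\varepsilon$ on $\{Q^1,\dots,Q^p\}$, then

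$$h\le200\,p\,\kappa^4\Gamma^2(r+\varepsilon).\tag{8}$$

If it is lossless on this set, then

$$h\le(p+1)\,r\log(4\kappa\Gamma).\tag{9}$$

Assumption 1 is not needed here. The instability created by mixing must be paid for by communication, loss, or gain.

### B. Grouping of Stations

To apply Theorem 3, we need a bounded number of groups, each with weak internal interaction. Two strongly coupled stations cannot simply be put in the same group, and large stations can all be pairwise strongly coupled. The next lemma avoids this difficulty by switching off a small part of each station.

**Lemma 1 (Grouping).** Let $W_1,\dots,W_J$ be real symmetric matrices with zero diagonal blocks and norms at most one. Let $\alpha,\theta\in(0,1)$, put $\lambda=\lceil\log(2/\theta)\rceil$, and take an integer

$$p\ge144J\lambda^2/(\theta\alpha^2).$$

There exist a random partition into $p$ possibly empty groups and a random block diagonal orthogonal projection $\Pi$ such that

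$$\mathbb E(I-\Pi)\preceq\theta I$$

and, in every outcome, $\Pi_a:=\Lambda_a\Pi$ satisfies $\Pi_aW_j\Pi_a\preceq\alpha I$ for all $a,j$.

## V. Design without Communication

This section considers $r=0$ and does not use Assumption 1.

### A. Decomposition in Time

A superposition of states like that in [1] is available for every stable network if the components are separated in time. Station $i$ simulates its own contribution

$$\xi_i(t+1)=A\xi_i(t)+B_iu_i(t)$$

on the controllable subspace of $(A,B_i)$. Fix $F_i$ such that $A+B_iF_i$ is nilpotent on this subspace.

Designer $i$ chooses *any* LTI controller from $y_i$ to $u_i$ and any period $T_i>n$. Periods start at time zero. During the first $T_i-n$ steps of each period, the station runs the chosen controller. During the last $n$ steps, it applies $u_i=F_i\xi_i$ and sets the state of the chosen controller to zero.

**Theorem 4 (Periodic Design).** These subcontroller sets form a design with $r=0$. For each stabilizing decentralized LTI controller with closed-loop map $Q$, there is $c_Q$ such that choosing it with a common period $T>n$ gives

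$$\|\tilde Q-Q\|_2^2\le c_Q/T.$$

For each finite set $\mathcal D$ of such maps, there is $C$ such that, for all $\varepsilon\in(0,1]$, some design with $r=0$ has loss at most $\varepsilon$ on $\mathcal D$ and gain at most $e^{C/\varepsilon}$.

Thus stability and small loss alone impose no structure on the network. This construction needs the full model and can produce large transients. The next result shows that such transients are unavoidable.

### B. Price of a Cycle

The *interaction graph* has an edge $j\to i$ when $H_{ij}\ne0$.

**Theorem 5 (Dichotomy).**

1. If the interaction graph is acyclic, then the laws $u_i=K_i\hat y_i$ with arbitrary $K_i\in\mathcal{RH}_\infty$ form a design. It is lossless on the closed-loop maps of all stabilizing decentralized LTI controllers.
2. If the graph has a directed cycle, there are $\gamma\ge1$, maps $Q^1,Q^2\in\mathcal D_\gamma$, and $c_0,\varepsilon_0>0$ with the following properties. For $0<\varepsilon\le\varepsilon_0$, a design with $r=0$, gain at most $\Gamma$, and loss at most $\varepsilon$ on $\{Q^1,Q^2\}$ must satisfy $\Gamma\ge e^{c_0/\varepsilon}$. No LTI design with $r=0$ has loss at most $\varepsilon_0$ on this pair.

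Together with Theorem 4, this shows that the optimal gain for the pair is $\exp(\Theta(1/\varepsilon))$, with constants depending on the network.

## VI. Examples

### A. Motivating Example Revisited

For the mean-field network, $P=\mathbf 1/\sqrt N$ gives $\|\Delta\|_\infty=1/N$. By Theorem 1, two channels give a lossless design on $\mathcal D_\gamma$ whenever $N\ge8\gamma^3$.

For the ring, the even and odd controllers have closed-loop maps in $\mathcal D_2$. Their mixture has entropy

$$h=\sum_{j=1}^N\log\max\{1,|2\cos(2\pi j/N)|\}=(0.323\ldots+o(1))N.$$

By (9), a design that is lossless on $\mathcal D_2$ satisfies $3r\log(8\Gamma)\ge0.32N$ for large $N$. With a fixed number of channels, the gain grows exponentially in $N$.

### B. Clusters Joined by Tie Lines

Let $A=A^{\mathsf T}$ with $\|A\|\le\beta<1$, and let the stacked input and output matrices be $B=\frac{1-\beta}2I$ and $C=I$. Then $\|H[l]\|\le(1-\beta)\beta^{l-1}$, so $\|H\|_\infty\le1$ and Assumption 1 holds.

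Suppose that the clusters are joined by exactly $q$ lines, with pairwise distinct endpoints and weights of modulus at least $w$. Then $H[2]$ has $2q$ singular values of size at least $(1-\beta)w/2$. Hence $k(\eta)\ge2q$ whenever $\eta<(1-\beta)w/2$.

By Theorem 2, there are $\gamma_0,c'>0$, depending only on $\beta$ and $w$, such that loss at most $\varepsilon$ on $\mathcal D_{\gamma_0}$ requires

$$r+\varepsilon\ge c'q/\Gamma^2.$$

At bounded gain and loss, communication must therefore grow with the number of tie lines, even if there are only two clusters.

## VII. Conclusion

For stable reciprocal networks with uniformly decaying interactions, lossless linear distributed design with bounded communication and gain is possible exactly when the network has an approximate global part of bounded dimension. In this approximate form, the structure exploited in [1] is necessary.

The exponents in Theorem 2 are not optimized, and the two bounds on $r^*$ evaluate $k$ at polynomially related accuracies. For nonreciprocal networks, Theorems 1 and 3–5 remain valid, but we have no counterpart of Corollary 1. Nonlinear subcontrollers are not covered by the lower bounds.

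## Appendix: Proofs

### Proof of Theorem 1

Put $K=\mathrm D(K_i)$. By (4) and (5), $\hat y-Pb_1=d+\Delta u$. Therefore

$$u=V(d+\Delta u),\qquad V:=(I+KPH_{\rm g}Q_0P^{\mathsf T})K.$$

We have $\|V\|_\infty\le(1+3\gamma^2)\gamma\le4\gamma^3$, so $\|V\Delta\|_\infty\le1/2$. All blocks of the interconnection are stable, and its return difference determinant is $\det(I-V\Delta)$. The loop is thus internally stable, with gain at most $8\gamma^3$.

Now let $K$ generate $Q\in\mathcal D_\gamma$. Since $\|\Delta Q\|_\infty\le1/2$, the map

$$Q':=Q(I+\Delta Q)^{-1}=K(I-PH_{\rm g}P^{\mathsf T}K)^{-1}$$

is stable with norm at most $2\gamma$. Hence

$$Q_0:=I+P^{\mathsf T}Q'PH_{\rm g}=(I-P^{\mathsf T}KPH_{\rm g})^{-1}$$

is an admissible global choice. With it,

$$P^{\mathsf T}u=(I+P^{\mathsf T}KPH_{\rm g}Q_0)P^{\mathsf T}\bar u=Q_0P^{\mathsf T}\bar u.$$

Thus $b_1=b_2$, and (5) reduces to $u=K\hat y$. ∎

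### Proof of Theorem 2

We use Theorem 3 and Lemma 1, which are proved below. Put $\kappa=\gamma/2$ and $\delta=2/\kappa$.

*Step 1: Good controllers.* Put $\alpha=(1-\beta)/(4\kappa)$ and $\theta=\delta^2/32$. Let $\ell$ be the least integer with $\beta^\ell\le\alpha$. Apply Lemma 1 to the $2\ell$ matrices $\pm H[l]/\beta^{l-1}$, $1\le l\le\ell$. We can take

$$p=O(\gamma^4\log^3\gamma)=O(\gamma^5),$$

with constants depending only on $\beta$. In every outcome,

$$\|\Pi_aH\Pi_a\|_\infty\le\frac{\alpha+\beta^\ell}{1-\beta}\le\frac1{2\kappa}.$$

Fix a sign $s\in\{1,-1\}$ and put $K^a=s\kappa\Pi_a$. Its closed-loop map is

$$Q^a=K^a(I-s\kappa\Pi_aH\Pi_a)^{-1},$$

which is stable with norm at most $2\kappa=\gamma$. Thus $Q^a\in\mathcal D_\gamma$. The mixture is $K^\times=s\kappa\Pi$. By Theorem 3, its entropy is at most $\bar h$, the right side of (8), or of (9) in the lossless case.

*Step 2: Eigenvalues at a real point.* Fix a real $z_0\ge2$. The matrix $W=sH(z_0)$ is symmetric with norm at most one. Let $U$ have as columns orthonormal eigenvectors for its $q$ eigenvalues greater than $\delta$. Choose an outcome with

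$$\operatorname{tr}U^{\mathsf T}(I-\Pi)U\le\theta q.$$

At least $q/2$ eigenvalues of $U^{\mathsf T}(I-\Pi)U$ are at most $2\theta$. So $\operatorname{im}U$ has a subspace of dimension at least $q/2$ whose unit vectors satisfy $\|v-\Pi v\|\le\delta/4$. For these vectors,

$$v^{\mathsf T}\Pi W\Pi v\ge v^{\mathsf T}Wv-2\|v-\Pi v\|>\delta/2=1/\kappa.$$

Consequently, $M(z):=I-s\kappa\Pi H(z)\Pi$ has at least $q/2$ negative eigenvalues at $z_0$. It is symmetric for real $z$ and tends to $I$ as $z\to\infty$. Each of these ordered eigenvalues therefore vanishes somewhere in $(z_0,\infty)$.

The order of a zero of $\det M$ is at least the nullity of $M$ there. Moreover, $\det M=\det(I-HK^\times)$. Hence $(q/2)\log2\le\bar h$. Using both signs, we find that $H(z_0)$ has at most $6\bar h$ eigenvalues of modulus greater than $\delta$.

*Step 3: One subspace for all frequencies.* Put $J=\lceil\gamma\rceil$ and $w_j=j/(2J)$ for $j=1,\dots,J$. Let $P$ be an orthonormal basis of the span of all eigenvectors of the matrices $H(1/w_j)$ whose eigenvalues exceed $\delta$ in modulus. It has at most $6J\bar h$ columns.

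For complex unit vectors $v,v'$, define

$$f(w):=v^*(I-PP^{\mathsf T})H(1/w)v'.$$

Its constant term is zero, and its $l$th Taylor coefficient has modulus at most $\beta^{l-1}$. Thus $|f'|\le4$ on $[0,1/2]$. Since $|f(w_j)|\le\delta$, we obtain $|f|\le6/\gamma$ on this segment. On the disk $|w|\le\beta^{-1/2}$,

$$|f|\le M_\beta:=\frac1{\sqrt\beta(1-\sqrt\beta)},\qquad M_\beta\ge4.$$

We use the two-constants theorem [22, Sec. 4.3]. If an analytic function is bounded by $M_\beta$ on the disk and by $\mu\le M_\beta$ on the segment, then

$$|f(w)|\le M_\beta(\mu/M_\beta)^{\omega(w)},$$

where $\omega(w)$ is the harmonic measure of the segment in the slit disk. Its minimum $\omega$ on $|w|=1$ is positive and depends only on $\beta$. Therefore

$$\|(I-PP^{\mathsf T})H\|_\infty\le M_\beta(6/\gamma)^\omega.$$

By transposition, the same bound holds for $H(I-PP^{\mathsf T})$. Since

$$\Delta=(I-PP^{\mathsf T})H+PP^{\mathsf T}H(I-PP^{\mathsf T}),$$

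we conclude that $k\big(2M_\beta(6/\gamma)^\omega\big)\le6J\bar h$. Substituting $\bar h$ and $p=O(\gamma^5)$ gives (6) and (7). ∎

### Proof of Theorem 3

We work with matrices on a horizon of length $\tau$ and suppress the subscript. Truncation preserves products of causal systems.

*Step 1: Local laws are nearly determined.* For each $a$, fix a tuple whose closed-loop map $\tilde Q^a$ approximates $Q^a$ as in Definition 2. Let $\tilde K^a$ be its block diagonal part in (3). Put

$$e_a=\|\tilde Q^a-Q^a\|_F,\qquad\Theta^a=(\tilde Q^a-Q^a)(I-HK^a).$$

By (3), the matrix $\tilde Q^a-\tilde K^a(I+H\tilde Q^a)$ factors through $b$ and so has rank at most $r\tau$. Multiplying it on the right by $I-HK^a$ gives

$$(\tilde K^a-K^a)(I+H\Theta^a)=(I-K^aH)\Theta^a+R^a,\qquad\operatorname{rank}R^a\le r\tau.\tag{10}$$

We have $\|\Theta^a\|_F\le2\kappa e_a$. Split its singular value decomposition as $\Theta^a=\Theta'+\Theta''$, where $\Theta'$ contains the singular values at most $1/2$. Then $\operatorname{rank}\Theta''\le16\kappa^2e_a^2$.

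In (10), collect the terms containing $\Theta''$ on the right, where they equal $(I-\tilde K^aH)\Theta''$. Multiplication by $(I+H\Theta')^{-1}$ shows that $\tilde K^a-K^a$ differs from

$$E^a:=(I-K^aH)\Theta'(I+H\Theta')^{-1}$$

by a matrix of rank at most $r\tau+16\kappa^2e_a^2$. Moreover, $\|E^a\|_F\le8\kappa^2e_a$.

*Step 2: Mixing.* Let group $a$ use its subcontrollers from tuple $a$, and take the global subcontroller from tuple $1$. The resulting tuple belongs to the design. Denote its closed-loop map by $\tilde Q^\times$, and put

$$\tilde K^\times=\sum_a\Lambda_a\tilde K^a,\qquad S=I+H\tilde Q^\times,\qquad F=I-HK^\times.$$

Since $H$ is strictly causal, $\det S=1$. Also $\|S\|\le2\Gamma$. The matrix

$$X:=FS-I=H(\tilde Q^\times-K^\times S)$$

is strictly lower triangular and has norm at most $3\kappa\Gamma$.

By (3), $\tilde Q^\times-\tilde K^\times S$ has rank at most $r\tau$. Step 1 therefore gives $X=X_1+X_2$, where $X_1=H\sum_a\Lambda_aE^aS$ and

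$$\|X_1\|_F^2\le256\kappa^4\Gamma^2\sum_ae_a^2,\qquad\operatorname{rank}X_2\le(p+1)r\tau+16\kappa^2\sum_ae_a^2.$$

Projecting onto $\operatorname{im}X_2$ and its complement, and using $\sum_ae_a^2\le p\varepsilon\tau+o(\tau)$, we obtain

$$\|X\|_F^2\le\|X\|^2\operatorname{rank}X_2+\|X_1\|_F^2\le400p\kappa^4\Gamma^2(r+\varepsilon)\tau+o(\tau).\tag{11}$$

*Step 3: Determinants.* The transfer matrix $F(z)$ is stable and $F(\infty)=I$. By Jensen's formula, the mean of $\log|\det F|$ on the unit circle is $h$. By averaging, there is a complex $\phi$ with $|\phi|=1$ such that

$$\sum_{\zeta^\tau=\phi}\log|\det F(\zeta)|\ge\tau h.$$

With $F[l]=0$ for $l<0$, define

$$F^\circ_{t,t'}=\sum_{j\ge0}F[t-t'+j\tau]\phi^{-j},\qquad0\le t,t'<\tau.$$

For $\zeta^\tau=\phi$, this matrix sends $(\zeta^tv)_t$ to $(\zeta^tF(\zeta)v)_t$. It is therefore unitarily equivalent to the direct sum of these $F(\zeta)$. Hence $\|F^\circ\|\le2\kappa$ and $|\det F^\circ|\ge e^{\tau h}$.

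The difference $Z=F^\circ-F$ consists of the terms with $j\ge1$, which factor through the state of a realization of $F(z)$. Its rank and norm are thus bounded independently of $\tau$.

Write $F^\circ S=I+Y$ with $Y=X+ZS$. Apply $\log\det M\le\operatorname{tr}(M-I)$ to $M=(I+Y)^*(I+Y)$. This gives

$$\tau h\le\log|\det(I+Y)|\le\operatorname{Re}\operatorname{tr}Y+\tfrac12\|Y\|_F^2.$$

Here $\operatorname{tr}Y=O(1)$ and $\|Y\|_F\le\|X\|_F+O(1)$. Dividing by $\tau$ and using (11) proves (8).

In the lossless case all $e_a$ vanish, so $\operatorname{rank}Y\le(p+1)r\tau+O(1)$. At most this many eigenvalues of $I+Y$ differ from one. Each has modulus at most $\|F^\circ\|\|S\|\le4\kappa\Gamma$, which proves (9). ∎

### Proof of Lemma 1

Let $V_j=(I+W_j)^{1/2}$, with block columns $V_{ji}$. Then

$$V_{ji}^{\mathsf T}V_{ji}=I,\qquad\sum_iV_{ji}V_{ji}^{\mathsf T}\preceq2I.$$

Put $\sigma=12/(\alpha Np)$ and $\nu_t=1+\alpha/2+t\sigma$. For $0\le t\le\lambda N$, we have $\nu_t\le1+\alpha$ and $\nu_t^{-1}\le1-\alpha/3$.

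Start with $\Pi=0$ and perform $\lambda N$ steps. Write $M_{ja}=V_j\Pi_aV_j$ for the current matrices. We maintain $M_{ja}\prec\nu_tI$ after step $t$.

At the start of step $t$, put $R_{ja}=(\nu_tI-M_{ja})^{-1}$. Draw a station $i$ and a group $a$ uniformly, independently of each other and of the past. Define

$$E_t:=\sum_j\big(V_{ji}^{\mathsf T}R_{ja}V_{ji}-\nu_t^{-1}I\big).$$

Each summand is positive semidefinite. If $i$ was drawn before, change nothing. Otherwise, assign it to group $a$, and set its block of $\Pi$ to the spectral projection $\pi$ of $E_t$ for $[0,\alpha/6]$. Then

$$\pi V_{ji}^{\mathsf T}R_{ja}V_{ji}\pi\preceq(1-\alpha/6)I,\qquad I-\pi\preceq(6/\alpha)E_t.\tag{12}$$

The first inequality preserves the invariant. By the Woodbury identity, it also gives

$$(\nu_tI-M_{ja}^{\rm new})^{-1}\preceq R_{ja}+(6/\alpha)R_{ja}V_{ji}V_{ji}^{\mathsf T}R_{ja}.$$

For each fixed pair $(j,a)$, averaging over the draw yields

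$$\mathbb E\big[(\nu_tI-M_{ja}^{\rm new})^{-1}\mid\text{past}\big]\preceq R_{ja}+\sigma R_{ja}^2\preceq(\nu_{t-1}I-M_{ja})^{-1}.$$

The last step uses $x^{-1}+\sigma x^{-2}\le(x-\sigma)^{-1}$ for $x>\sigma$. By induction, $\mathbb ER_{ja}\preceq\nu_0^{-1}I$ at every step. Independence of the draw now gives

$$\mathbb E[E_t\mid i]\preceq J(\nu_0^{-1}-\nu_t^{-1})I\preceq\frac{12J\lambda}{\alpha p}I.$$

At the end, assign the undrawn stations to group $1$ with zero blocks. A station remains undrawn with probability at most $e^{-\lambda}\le\theta/2$. Summing the second inequality in (12) over the steps gives

$$\mathbb E(I-\Pi)\preceq\Big(\frac\theta2+\lambda\cdot\frac6\alpha\cdot\frac{12J\lambda}{\alpha p}\Big)I\preceq\theta I.$$

Finally, $\Pi_a(I+W_j)\Pi_a$ has the same nonzero eigenvalues as $M_{ja}$. It is therefore at most $(1+\alpha)\Pi_a$, and $\Pi_aW_j\Pi_a\preceq\alpha I$ follows. ∎

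### Proof of Theorem 4

The state of subcontroller $i$, including $\xi_i$, vanishes at every positive multiple of $T_i$. The remainder $\xi_0=x-\sum_i\xi_i$ satisfies $\xi_0(t+1)=A\xi_0(t)$. If $T$ is a common multiple of the periods, the closed-loop transition matrix over $T$ steps is thus similar to $\mathrm D(A^T,0)$. Every tuple is exponentially stable.

Now use a stabilizing controller with a common period $T$ and zero initial state. The entire state vanishes at the multiples of $T$, so $\tilde Q$ is block diagonal in time with identical blocks.

At phase $t<T-n$, its row is that of $Q$ with all lags greater than $t$ deleted. These rows contribute at most $\sum_ll\|Q[l]\|_F^2<\infty$ to the squared error per period.

In the remaining $n$ rows,

$$u_i(T-n+j)=F_i(A+B_iF_i)^j\xi_i(T-n).$$

The map from $d$ to $\xi_i(T-n)$ has Frobenius norm at most $\|(zI-A)^{-1}B_iQ_{i\bullet}\|_2$, where $Q_{i\bullet}$ is the $i$th block row of $Q$. These rows of $\tilde Q$, like those of $Q$, are therefore bounded independently of $T$. This proves the bound $c_Q/T$.

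For a finite set $\mathcal D$, restrict each designer to the controllers occurring in $\mathcal D$ and to one common period $T=O(1/\varepsilon)$ that gives loss at most $\varepsilon$. The closed-loop coefficient matrices of all mixtures are bounded independently of $T$. Each time block of $\tilde Q$ therefore has norm $e^{O(T)}$. ∎

### Proof of Theorem 5

*Part 1.* Order the stations so that $H$ is strictly block triangular. For block diagonal $K$, the map $Q=K\sum_{j<N}(HK)^j$ has diagonal blocks $K_i$. So stability of $Q$ forces stability of every $K_i$. Conversely, stable $K_i$ give a cascade of stable systems.

*Part 2, choice of the pair.* Take a shortest directed cycle, of length $q$. It has no chords. Select a nonzero scalar entry of $H$ on each of its edges, and let $g$ be their product.

At each station of the cycle, let $K^\times$ connect the selected measurement to the selected input with gain $\kappa$. Set all other entries to zero. Then

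$$\det F=1-\kappa^qg,\qquad F:=I-HK^\times.$$

The function $g$ is nonconstant, and it is analytic and zero at infinity. By the open mapping theorem, for large $\kappa\ge1$ there is $z_0$ with $|z_0|>1$ and $\det F(z_0)=0$.

Let $K^1$ retain one station of the cycle, and put $K^2=K^\times-K^1$. Each acts on an acyclic set of stations, so their closed-loop maps $Q^1,Q^2$ lie in some $\mathcal D_\gamma$. Their mixture, with that station as one group and all others as the second, is $K^\times$.

*Growth on a window.* Choose $\rho\in(1,|z_0|)$ such that $F$ is invertible on $|z|=\rho$. Write $\|v\|_\rho^2=\sum_t\rho^{-2t}\|v(t)\|^2$, and use the same symbol for the induced norm. Finite block lower triangular matrices satisfy $\|M\|_\rho\le\|M\|_F$. Stable LTI systems satisfy

$$\|M\|_\rho\le\min\{\|M\|_\infty,\ (1-\rho^{-2})^{-1/2}\|M\|_2\}.$$

Take approximating tuples and mix them as in the proof of Theorem 3. Let $\Gamma\ge1$ bound the gain of the mixed tuple. Restrict all systems to a window of $\ell$ consecutive times, relabeled from zero, and put

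$$e=\max_a\|\tilde Q^a-Q^a\|_\rho.$$

We claim that there are $e_0,c_3>0$, independent of the design and the window, such that

$$e\le e_0\quad\Longrightarrow\quad\Gamma\ge c_3\rho^\ell.\tag{13}$$

Identity (10) holds on the window with $R^a=0$. For $e\le1/(4\kappa)$, it shows that $E:=H(\tilde K^\times-K^\times)$ satisfies $\|E\|_\rho\le16\kappa^2e$. Also $(F-E)S=I$.

Choose a unit vector $\psi$ with $\psi^*F(z_0)=0$. Let $d$ be the impulse $\psi$ at time zero, and put $v=Sd$. Extend $v$ and $Ev$ by zero beyond the window. On the half-line,

$$Fv=d+Ev+f,$$

where $f$ is supported on $t\ge\ell$ and $\|f\|_\rho\le4\kappa\Gamma\rho^{-\ell}$.

Evaluate the $z$-transform at $z_0$ and multiply by $\psi^*$. The left side vanishes, so the Cauchy–Schwarz inequality gives

$$1\le c_1\|Ev+f\|_\rho.$$

Parseval's identity on $|z|=\rho$ gives

$$\|v\|_\rho\le c_2\|Fv\|_\rho\le c_2(c_1+1)\|Ev+f\|_\rho.$$

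The constants $c_1,c_2$ depend only on $F,z_0,\rho$. For small enough $e_0$, it follows that $\|Ev\|_\rho\le\frac12\|Ev+f\|_\rho$. Hence $\|f\|_\rho\ge1/(2c_1)$, which proves (13).

*Choice of the window.* Suppose the loss is at most $\varepsilon$. Averaging over disjoint windows of length $\ell$ gives one on which

$$\sum_a\|\tilde Q^a-Q^a\|_F^2\le3\varepsilon\ell.$$

Taking $\ell=\lfloor e_0^2/(3\varepsilon)\rfloor$ in (13) yields $\Gamma\ge\exp(c_0/\varepsilon)$ for small $\varepsilon$.

For LTI tuples, $e\le(1-\rho^{-2})^{-1/2}\sqrt\varepsilon$ on every window. For small $\varepsilon$, (13) then holds for all $\ell$, contradicting stability of the mixed tuple. ∎
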